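# What survives of a control constraint when the polynomial degree grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We impose the constraint $u\ge0$ in $L^2$ at the nodes of a Lagrange basis whose degree $k$ tends to infinity on a fixed cell. Under mesh refinement, basis functions with non-negative integrals are known to give feasible weak limits. We show that this fails for increasing degree, and we determine the exact worst case on an interval. If the integrals are non-negative, every weak limit $u$ of feasible discrete controls $u_n$ satisfies
$$\liminf\|u_n-u\|^2\ge\min\Big\{\tfrac12\|a\|^2+\tfrac12\|Ha\|^2:\ u+a\ge0,\ \int a=0\Big\},$$
where $H$ is the finite Hilbert transform. For suitable nodes with positive integrals, every $u$ with $\int u\ge0$ is such a limit and the bound is attained. Exactness of the associated quadrature rule up to degree $k+r$, with $r$ fixed, only adds $r$ moment conditions on $a$. We also identify the limit problem for equidistant nodes on a simplex of any dimension.

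## 1 Introduction

Let $\Omega$ be an open interval or an open simplex in $\mathbb R^d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and $u_\pm=\max(\pm u,0)$. Our subject is the problem
$$\min_{u\in L^2(\Omega)} J(u):=\Phi(u)+\alpha\|u\|^2\quad\text{subject to } u\ge0. \tag{1}$$
Here $\alpha>0$, and $\Phi$ is typically the reduced tracking term of a control problem for a partial differential equation.

A convenient discretization expands $u$ in a basis and requires non-negative coefficients. D. and G. Wachsmuth [10] proved that weak limits are then feasible, provided that the mesh size tends to zero and the basis functions have non-negative integrals over the cells. For Lagrange elements of fixed degree with a negative integral, they gave an example with a non-feasible limit.

We ask how far their sufficient condition extends when the cell is fixed and the degree grows. For Gauss–Lobatto nodes, feasibility follows from the high exactness of the quadrature rule, cf. [6]. For general nodes on an interval, we obtain a sharp answer.

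- Non-negative integrals imply a lower bound on the oscillation needed to violate the constraint (Theorem 3.2). In particular, $\|u_-\|\le\sqrt2\,\liminf\|u_n-u\|$.
- The bound, including the constant $\sqrt2$, is attained by nodes with positive integrals (Theorem 4.1, Corollary 4.2). For these nodes and differentiable $\Phi$, the discrete solutions can only accumulate at a feasible point if that point or its multiplier is zero.
- Failure with positive integrals also occurs for arbitrarily small perturbations of Chebyshev nodes (Theorem 4.3).

For the standard equidistant nodes on a simplex, we show that the constraint turns into an explicit penalty (Theorem 5.1).

Several ideas are borrowed. We use $\Gamma$-convergence [2] and extract oscillating amplitudes as in two-scale convergence [1]. Bounded analytic functions appear in Peherstorfer's description of positive quadrature rules [7]. The aliasing of Chebyshev polynomials by Gauss rules is studied in [8]. Our positivity proof in Theorem 4.3 perturbs Fejér's second rule [4]. Huang [5] describes the local frequency content of polynomials on centrally symmetric convex bodies and relates aliasing to the Runge phenomenon. Section 5 applies this picture to a sign constraint. We are not aware of earlier work that identifies the limit problems below.

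## 2 Discretization

Let $P_k$ denote the polynomials of degree at most $k$. For each $n$, the following data are given:

**(A1)** a degree $k_n$, where $k_n\to\infty$;

**(A2)** nodes $x_n^i\in\bar\Omega$ that are unisolvent for $P_{k_n}$, with Lagrange basis $\phi_n^i$;

**(A3)** a continuous functional $\Phi_n:P_{k_n}\to\mathbb R$. These functionals are uniformly bounded below, and $\Phi_n(u_n)\to\Phi(u)$ whenever $u_n\in P_{k_n}$ and $u_n\rightharpoonup u$, also along subsequences.

The discrete problem is
$$\min J_n(u_n):=\Phi_n(u_n)+\alpha\|u_n\|^2\quad\text{subject to } u_n\in C_n:=\Big\{\sum\nolimits_i\lambda_i\phi_n^i:\ \lambda_i\ge0\Big\}. \tag{2}$$
Thus $C_n$ consists of the polynomials in $P_{k_n}$ that are non-negative at the nodes. Problem (2) has a global solution $\bar u_n$.

We call $R:L^2(\Omega)\to[0,\infty]$ the *limit functional* of $(C_n)$ if it has the following two properties.

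**(L)** If $u_n\in C_n$ and $u_n\rightharpoonup u$, possibly along a subsequence, then $\liminf\|u_n\|^2\ge R(u)$ along that subsequence.

**(U)** If $R(u)<\infty$, there are $u_n\in C_n$ with $u_n\rightharpoonup u$ and $\limsup\|u_n\|^2\le R(u)$.

The weak topology is metrizable on bounded sets. By a diagonal argument, it therefore suffices to verify (U) with arbitrarily small errors in the weak limit and in the bound.

**Lemma 2.1.** *Assume (A1)–(A3). If (L) holds, then $\liminf J_n(\bar u_n)\ge\inf(\Phi+\alpha R)$. If (U) holds as well, then $J_n(\bar u_n)\to\min(\Phi+\alpha R)$, and every weak accumulation point of the bounded sequence $(\bar u_n)$ minimizes $\Phi+\alpha R$ over $L^2(\Omega)$.*

*Proof.* Boundedness follows from $J_n(\bar u_n)\le\Phi_n(0)\to\Phi(0)$. If $\bar u_n\rightharpoonup\tilde u$ along a subsequence, then (L) gives $\Phi(\tilde u)+\alpha R(\tilde u)\le\liminf J_n(\bar u_n)$ along it. Property (U) gives $\limsup J_n(\bar u_n)\le\Phi(u)+\alpha R(u)$ for every $u$. ∎

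## 3 Convergence of discrete approximations

In Sections 3 and 4, $\Omega=(-1,1)$. For an integer $r\ge0$, we consider the following condition.

**(W$_r$)** All weights $\int_\Omega\phi_n^i$ are non-negative, and the rule $v\mapsto\sum_i v(x_n^i)\int_\Omega\phi_n^i$ is exact on $P_{k_n+r}$.

For $r=0$, exactness is automatic, and we recover the sign condition of [10]. Under (W$_r$), we have $\langle u_n,q\rangle\ge0$ for all $u_n\in C_n$ and all non-negative $q\in P_r$. Hence weak limits are feasible if $r=r_n\to\infty$. From now on, $r$ is fixed.

The finite Hilbert transform
$$(Ha)(x)=\frac1\pi\,\mathrm{p.v.}\!\int_{-1}^1\frac{a(y)}{x-y}\,dy$$
is bounded on $L^2(\Omega)$. We set $E(a)=\frac12\|a\|^2+\frac12\|Ha\|^2$ and
$$R_r(u)=\|u\|^2+\min\{E(a):\ a\in L^2(\Omega),\ a\perp P_r,\ u+a\ge0\}. \tag{3}$$
If no admissible $a$ exists, we put $R_r(u)=\infty$. Otherwise the minimum is attained, since $E$ is convex, continuous and coercive. Note that $R_r(u)=\|u\|^2$ for $u\ge0$.

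We write $x=\cos t$ and $z=e^{it}$, and regard functions on $\Omega$ as even functions on the unit circle. Then $dx$ becomes
$$d\mu=\tfrac12|\sin t|\,dt=\tfrac14|1-z^2|\,dt,\qquad t\in(-\pi,\pi].$$
Let $\mathcal H$ be the closure in $L^2(\mu)$ of the polynomials in $z$ with real coefficients. The Chebyshev polynomials are denoted by $T_j$ and $U_j$.

**Lemma 3.1.** *Let $G\in z^{r+2}\mathcal H$, and define $a(\cos t)=\operatorname{Im}G(e^{it})$ for $0<t<\pi$. Then $a\perp P_r$, $Ha=\operatorname{Re}G$, and $E(a)=\frac12\|G\|_{L^2(\mu)}^2$.*

*Proof.* For $G=z^j$ with $j\ge r+2$, we have $a=\sqrt{1-x^2}\,U_{j-1}$. This function is orthogonal to $P_{j-2}$, and $Ha=T_j$ is a classical formula. The general case follows by linearity and continuity. ∎

**Theorem 3.2.** *Assume (A1), (A2) and (W$_r$). Then (L) holds with $R=R_r$. In particular, $u_n\in C_n$ and $u_n\rightharpoonup u$ imply*
$$\|u_-\|\le\sqrt2\,\liminf\|u_n-u\|. \tag{4}$$

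*Proof.* We write $k=k_n$ and pass to a subsequence along which $\|u_n\|$ tends to its lower limit. Further subsequences are not relabelled.

*Step 1: the highest frequencies of $u_n$.* The function $F_n=z^ku_n$ is a real polynomial in $z$, and $\|F_n\|_{L^2(\mu)}=\|u_n\|$. So we may assume $F_n\rightharpoonup F\in\mathcal H$.

Put $y_n=u+z^{-k}F+z^k\bar F$. By weak convergence and the Riemann–Lebesgue lemma, both $\int u_ny_n\,d\mu$ and $\int y_n^2\,d\mu$ tend to $\|u\|^2+2\|F\|_{L^2(\mu)}^2$. Since $u_n^2\ge2u_ny_n-y_n^2$, we get
$$\lim\|u_n\|^2\ge\|u\|^2+2\|F\|_{L^2(\mu)}^2. \tag{5}$$

The Taylor coefficients of $(1-z^2)F_n$ are bounded by a constant times $\int|F_n|\,d\mu$. Hence each fixed Taylor coefficient of $F_n$ is bounded in $n$.

*Step 2: the first frequencies missed by the rule.* The quadrature rule defines an even non-negative measure $\nu_n$ on the circle with
$$\int z^j\,d\nu_n=\int z^j\,d\mu\qquad\text{for }|j|\le k+r. \tag{6}$$
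Thus $\nu_n\to\mu$ weakly-$*$. We may assume that the complex measures $z^{-k}\nu_n$ converge weakly-$*$ as well. Since $\nu_n\ge0$, the total variation measure of their limit is dominated by $\mu$. The limit therefore equals $h\,dt$ with $|h|\le\frac14|1-z^2|$. Moreover,
$$h_j:=\int z^{-j}h\,dt=\lim\int z^{-k-j}\,d(\nu_n-\mu),\qquad j\in\mathbb Z. \tag{7}$$
These numbers are real, and they vanish for $j\le r$ by (6).

Define
$$s=\frac{4h}{z^{r+1}(1-z^2)},\qquad\text{so that }|s|\le1.$$
If $1-z^2$ is replaced by $1-\rho z^2$ with $0<\rho<1$, we obtain functions that are bounded by $2$ and whose Fourier coefficients are real and vanish for negative indices. Letting $\rho\uparrow1$ shows that the Fourier coefficients of $s$ have the same two properties.

The Fejér means of $s$ are thus real polynomials in $z$. They are bounded by $1$ and converge to $s$ almost everywhere. By dominated convergence, $sF\in\mathcal H$. Consequently,
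$$G:=2z^{r+2}sF\in z^{r+2}\mathcal H,\qquad \tfrac12\|G\|^2_{L^2(\mu)}\le2\|F\|_{L^2(\mu)}^2. \tag{8}$$
Let $a$ be associated with $G$ as in Lemma 3.1.

*Step 3: the constraint.* Let $\varphi\in P_D$ be non-negative on $\Omega$. For $1\le j\le D$, let $\beta_{n,j}$ be the coefficient of $z^{-j}$ in the Laurent polynomial $\varphi F_n$. It involves only the first $D$ Taylor coefficients of $F_n$, so it is bounded in $n$. By (6) and evenness,
$$0\le\int\varphi u_n\,d\nu_n=\langle\varphi,u_n\rangle+2\sum_{j=1}^D\beta_{n,j}\int z^{-k-j}\,d(\nu_n-\mu).$$
By (7), the sum equals
$$\sum_{j=1}^D\beta_{n,j}h_j+o(1)=\int\varphi F_nh\,dt+o(1).$$
This tends to $\int\varphi Fh\,dt$, because $h\,dt$ has a bounded density with respect to $\mu$.

From $1-z^2=-2iz\sin t$ we obtain $2Fh=-\frac i2G\sin t$. Since $G(\bar z)=\overline{G(z)}$,
$$2\int_{-\pi}^{\pi}\varphi Fh\,dt=\int_0^\pi\varphi\,\operatorname{Im}G\,\sin t\,dt=\langle\varphi,a\rangle.$$
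Hence $\langle\varphi,u+a\rangle\ge0$ for every non-negative polynomial $\varphi$, which gives $u+a\ge0$.

By Lemma 3.1, $a$ is admissible in (3). Now (5) and (8) yield $\lim\|u_n\|^2\ge\|u\|^2+E(a)\ge R_r(u)$. Finally, (4) follows from $|a|\ge u_-$ and $\|u_n-u\|^2=\|u_n\|^2-\|u\|^2+o(1)$. ∎

## 4 Examples with non-feasible limits

We first show that Theorem 3.2 cannot be improved for any $u$.

**Theorem 4.1.** *Let $r\ge0$ and $k_n=2n-1-r$ for $n\ge r+2$. There are nodes satisfying (A2) and (W$_r$), with strictly positive weights, for which $R_r$ is the limit functional.*

*Proof.* *The nodes.* Let $\ell_n$ be the orthonormal Legendre polynomial of degree $n$. Choose $n-r$ distinct points $y_i\in\Omega$ that are not zeros of $\ell_n$ but lie within distance $n^{-3}$ of such zeros. For small $\varepsilon>0$, the functional
$$p\mapsto\int_\Omega p-\varepsilon\sum_ip(y_i)$$
is positive on the squares of non-zero elements of $P_n$. It therefore has an $n$-point Gauss rule, which has positive weights and is exact on $P_{2n-1}$. The nodes of this rule tend to the zeros of $\ell_n$ as $\varepsilon\to0$. We fix $\varepsilon$ so that they lie in $\Omega$, differ from the $y_i$, and are within $n^{-3}$ of these zeros.

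Adding the nodes $y_i$ with weight $\varepsilon$ gives a positive rule for $\int_\Omega$. It has $k_n+1$ nodes and is exact on $P_{k_n+r}$. Its weights are therefore the integrals of the Lagrange basis functions. So (W$_r$) holds, and Theorem 3.2 gives (L).

*A dense set of corrections.* Let $B=\sum_{j\ge r+3}b_jz^j$ be a real polynomial, and put
$$G=\tfrac12(z-z^{-1})B=i\sin t\;B,\qquad a=\operatorname{Im}G=\sin t\sum_jb_j\cos jt. \tag{9}$$
By Lemma 3.1, $a\perp P_r$ and $E(a)=\frac12\|G\|^2_{L^2(\mu)}$.

The functions $a$ of this form are dense in $P_r^\perp$. Indeed, let $f\in L^2(\Omega)$ be orthogonal to all of them. Then the cosine coefficients of $f(\cos t)\sin^2t$ vanish from index $r+3$ on, so $(1-x^2)f\in P_{r+2}$. Since $f\in L^2(\Omega)$, this polynomial vanishes at $\pm1$. Hence $f\in P_r$.

*Property (U).* For $a$ as in (9) and large $n$, set
$$v_n=\pi(1-x^2)\,\ell_n\sum_jb_j\ell_{n-j}\in P_{k_n}.$$
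The functions $\sqrt{\sin t}\;\ell_n(\cos t)$ are uniformly bounded. They equal $\sqrt{2/\pi}\,\cos((n+\frac12)t-\frac\pi4)+o(1)$ for each $t\in(0,\pi)$; see [9, Theorems 7.3.3 and 8.21.2]. Thus the $v_n$ are uniformly bounded, and
$$v_n=a+\sin t\;\operatorname{Im}\big(e^{i(2n+1)t}\bar B\big)+o(1)\qquad\text{in }L^2(\Omega).$$
The Riemann–Lebesgue lemma gives $v_n\rightharpoonup a$ and $\|v_n-a\|^2\to\frac12\|G\|^2_{L^2(\mu)}=E(a)$.

The polynomial $v_n$ vanishes at the zeros of $\ell_n$, and Markov's inequality gives $\|v_n'\|_\infty=O(n^2)$. Hence $\delta_n:=\max_i|v_n(x_n^i)|\to0$. For any non-negative polynomial $w$ and large $n$, we conclude that $u_n:=w-v_n+\delta_n\in C_n$, with
$$u_n\rightharpoonup w-a,\qquad\|u_n\|^2\to\|w-a\|^2+E(a).$$

Now let $R_r(u)<\infty$, with minimizer $a^*$ in (3). Approximate $a^*$ in $L^2(\Omega)$ by functions $a$ of the form (9), and approximate $u+a^*$ by non-negative polynomials $w$. Since $E$ is continuous, (U) follows. ∎

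By Lemma 2.1, the discrete solutions for these nodes accumulate only at the $u$-components of solutions of
$$\min_{u,a}\ J(u)+\frac\alpha2\big(\|a\|^2+\|Ha\|^2\big)\quad\text{subject to } u+a\ge0,\ a\perp P_r. \tag{10}$$
The optimal value of (10) is an asymptotic lower bound for the discrete optimal values of every family satisfying (W$_r$). The nodes of Theorem 4.1 attain this bound for all objectives satisfying (A3) simultaneously.

**Corollary 4.2.** *For the nodes of Theorem 4.1, the following statements hold.*

*(a) The weak limits of feasible discrete controls are exactly the functions $v+a$ with $v\ge0$ and $a\perp P_r$. For $r=0$, these are all $u\in L^2(\Omega)$ with $\int_\Omega u\ge0$.*

*(b) The constant $\sqrt2$ in (4) is optimal for every $r$.*

*(c) Assume (A3), and let $\Phi$ be Gâteaux differentiable. If a weak accumulation point $\tilde u$ of $(\bar u_n)$ is feasible for (1), then it solves (1), and $\tilde u=0$ or $J'(\tilde u)=0$.*

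*Proof.* (a) By (L) and (U), the set of weak limits is $\{R_r<\infty\}$.

(b) Let $a_\rho$ be associated with $G_\rho=z^{r+2}/(1-\rho z)$, where $\frac12\le\rho<1$. Since $|1-z|\le2|1-\rho z|$, the function $G_\rho$ differs by a uniformly bounded term from
$$\frac1{1-\rho z}=\frac{1-\rho\cos t+i\rho\sin t}{|1-\rho z|^2}.$$
On $(0,\pi)$, the real part of this expression is $O\big(1+\frac{1-\rho}{(1-\rho)^2+t^2}\big)$. It is therefore bounded in $L^2(\Omega)$ uniformly in $\rho$. The imaginary part is non-negative and tends pointwise to $\frac12\cot\frac t2\notin L^2(\Omega)$.

Hence $\|(a_\rho)_+\|\to\infty$ as $\rho\uparrow1$, while $\|(a_\rho)_-\|$ and $\|Ha_\rho\|$ stay bounded. For $u=-a_\rho$, property (U) provides a sequence with
$$\limsup\|u_n-u\|^2\le E(a_\rho)=\tfrac12\|u_-\|^2+O(1).$$

(c) The point $\tilde u$ minimizes $\Phi+\alpha R_r$, which coincides with $J$ on non-negative functions. So $\tilde u$ solves (1), and $J'(\tilde u)\,\tilde u=0$ almost everywhere.

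For $a\perp P_r$ and $\tau\in\mathbb R$, the pair $(\tilde u+\tau a,-\tau a)$ is admissible in (10). Thus $J(\tilde u)\le J(\tilde u+\tau a)+\alpha\tau^2E(a)$, which implies $\langle J'(\tilde u),a\rangle=0$. Hence $J'(\tilde u)\in P_r$. If this polynomial is not zero, then $\tilde u=0$. ∎

The extremal nodes form tight clusters. The next example shows that failure does not depend on clustering.

**Theorem 4.3.** *Let $0<\gamma\le\frac12$, and take as nodes of degree $k$ the $k+1$ zeros $\cos t_i$ of $U_{k+1}-\gamma$. With $M=k+2$, they satisfy*
$$\Big|t_i-\frac{i\pi}{M}\Big|\le\frac{\arcsin\gamma}{M},$$
*and all weights are positive. Nevertheless, there is a strictly convex quadratic problem (1) such that no weak accumulation point of the discrete solutions is feasible as $k\to\infty$.*

*Proof.* The nodes solve $\sin Mt=\gamma\sin t$. By a sign change, there is one solution in each interval $((i-\frac12)\frac\pi M,(i+\frac12)\frac\pi M)$ for $1\le i\le k+1$. These account for all zeros, and $|\sin Mt_i|\le\gamma$ gives the stated bound.

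Let $y=\cos t$ be a node. We use the identity
$$\frac{U_{k+1}(x)-U_{k+1}(y)}{x-y}=2\sum_{j=0}^kU_j(x)U_{k-j}(y).$$
Here $\int_\Omega U_j$ equals $2/(j+1)$ for even $j$ and vanishes for odd $j$. Also, $U_{k+1}'(y)=-(M\cos Mt-\gamma\cos t)/\sin^2t$. The weight at $y$ is therefore
$$4\sin t\;\frac{S\cos Mt-\gamma K\sin t}{M\cos Mt-\gamma\cos t},\qquad\text{where } K+iS=\sum_{l\text{ odd},\ 1\le l\le k+1}\frac{e^{ilt}}l. \tag{11}$$
Summation by parts gives numbers $c_j\ge0$ with $\sum_jc_j=1$ and $c_1\ge\frac23$ such that
$$K\sin t=\sum_jc_j\sin jt\cos jt,\qquad S\sin t=\sum_jc_j\sin^2jt.$$
Consequently $S\ge\frac23\sin t>0$, and the Cauchy–Schwarz inequality yields $(K\sin t)^2\le S\sin t\le\frac32S^2$. Since $|\cos Mt|\ge\frac{\sqrt3}2>\gamma\sqrt{3/2}$, both numerator and denominator in (11) have the sign of $\cos Mt$. So the weight is positive.

At every node $x=\cos t$,
$$T_k(x)=\cos Mt\cos2t+\sin Mt\sin2t\ge-|2x^2-1|+2\gamma x(1-x^2)=:-g(x).$$
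As $g(1/\sqrt2)<0$, there is a polynomial $u$ with $u\ge g$ on $\bar\Omega$ and $u(1/\sqrt2)<0$. For large $k$, the polynomials $u+T_k$ are feasible for (2). They converge weakly to $u$.

Take $\Phi(v)=(\langle u_-,v\rangle+1)^2$, and let $\Phi_n$ be its restriction. Then $J\ge1$ on the feasible set of (1). On the other hand, $\limsup_kJ(\tau(u+T_k))<1$ for small $\tau>0$. By weak lower semicontinuity, every accumulation point of the discrete solutions has $J<1$ and is thus non-feasible. ∎

Tensor products of the nodes in this section have positive weights on the cube $(-1,1)^d$. Functions of $x_1$ alone then give non-feasible weak limits in every dimension.

## 5 Equidistant nodes on a simplex

We now turn to the standard Lagrange elements. Let $\Omega=\{x\in\mathbb R^d:\ x_0,\dots,x_d>0\}$, where $x_0=1-x_1-\dots-x_d$. The nodes of degree $k=k_n$ are the points of $k^{-1}\mathbb Z^d\cap\bar\Omega$.

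Put $A(x)=\operatorname{diag}(x)-xx^\top$. For $m\in\mathbb Z^d$ and $m_0=0$, define
$$q_m(x)=4\pi^2\,m^\top A(x)\,m=4\pi^2\!\!\sum_{0\le i<j\le d}\!\!x_ix_j(m_i-m_j)^2,$$
and let
$$N(x)=\#\{m\in\mathbb Z^d\setminus\{0\}:\ q_m(x)<1\}.$$

**Theorem 5.1.** *For these nodes and $k_n\to\infty$, the limit functional is*
$$R(u)=\|u\|^2+\int_\Omega\frac{u_-^2}{N}\,dx,$$
*with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.*

On compact subsets of $\Omega$, we have $q_m\ge c|m|^2$. Hence
$$O=\{x\in\Omega:\ q_m(x)\ne1\text{ for all }m\}$$
is open and has full measure, and the set $\{m:q_m(x)<1\}$ is locally constant on $O$. Let $\Pi_k$ be the orthogonal projection onto $P_k$, and let $e_m(x)=e^{2\pi ik\,m\cdot x}$. Note that $e_m=1$ at all nodes.

**Lemma 5.2.** *Let $g\in C_c^\infty(O)$. As $k\to\infty$, the following statements hold.*

*(a) If $m$ is fixed and $q_m<1$ on $\operatorname{supp}g$, then $\|ge_m-\Pi_{k-d-1}(ge_m)\|_\infty\to0$.*

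*(b) $\sum_m\|\Pi_k(g1_{\{q_m>1\}}e_m)\|\to0$.*

*Proof.* We use a standard non-stationary phase argument. The operator $L=-\operatorname{div}(A\nabla)$ acts on $P_j\cap P_{j-1}^\perp$ as multiplication by $\kappa_j=j(j+d)$; see [3]. Let $\Delta_j$ be the orthogonal projection onto this space, and set $\xi=2\pi km$. Then
$$L(\psi e_m)=(k^2q_m\psi+\mathcal B\psi)\,e_m,\qquad \mathcal B\psi=L\psi-i\big(2A\xi\cdot\nabla\psi+\psi\operatorname{div}(A\xi)\big).$$

Suppose that $j+|\xi|\ge1$ and
$$|\kappa_j-k^2q_m|\ge c\,(j+|\xi|)^2\quad\text{on }\operatorname{supp}g. \tag{12}$$
With $\psi=g/(\kappa_j-k^2q_m)$, the identity $\Delta_j(\kappa_j-L)(\psi e_m)=0$ becomes
$$\Delta_j(ge_m)=\Delta_j\big((\mathcal B\psi)e_m\big).$$
By (12), every derivative of $1/(\kappa_j-k^2q_m)$ is $O((j+|\xi|)^{-2})$ on $\operatorname{supp}g$. Therefore $\|\mathcal B\psi\|_{C^l}\le C_l(j+|\xi|)^{-1}\|g\|_{C^{l+2}}$. Since $\operatorname{supp}\mathcal B\psi\subset\operatorname{supp}g$, we can iterate and obtain
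$$\|\Delta_j(ge_m)\|\le C_l\,(j+|\xi|)^{-l}\,\|g\|_{C^{2l}}\qquad\text{for every }l. \tag{13}$$

In case (a), condition (12) holds uniformly for $j\ge k-d$ and large $k$. We combine (13) for $l=d+2$ with Nikolskii's inequality $\|p\|_\infty\le Cj^d\|p\|$ on $P_j$. Summation over $j\ge k-d$ gives the claim.

In case (b), the functions $g1_{\{q_m>1\}}$ are smooth, and their derivatives are bounded by those of $g$. On their supports, $q_m\ge\max(1+\delta,c|m|^2)$ with $\delta,c>0$ independent of $m$. So (12) holds for these functions, uniformly in $m$ and $j\le k$, once $k$ is large. By (13), the sum is at most $C(k+1)\sum_{m\ne0}(k|m|)^{-d-2}$, which tends to zero. ∎

*Proof of Theorem 5.1.* Put $D_k=\sum_{m\ne0}1_{\{q_m<1\}}e_m$. This function is real and equals $N$ at the nodes in $\Omega$. For $g\in C_c^\infty(O)$, the Riemann–Lebesgue lemma gives
$$gD_k\rightharpoonup0,\qquad\|gD_k\|^2\to\int_\Omega Ng^2. \tag{14}$$

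*Property (L).* Let $u_n\in C_n$ with $u_n\rightharpoonup u$, and let $0\le g\in C_c^\infty(O)$. Poisson summation and Lemma 5.2(b) yield
$$0\le k^{-d}\sum_{l\in\mathbb Z^d}(gu_n)(l/k)=\sum_m\int_\Omega gu_ne_m=\langle g,u_n\rangle+\langle gD_k,u_n\rangle+o(1).$$
We have $\|u_n-u\|^2\ge2\langle gD_k,u_n-u\rangle-\|gD_k\|^2$. Together with (14), this gives
$$\liminf\|u_n\|^2\ge\|u\|^2-\int_\Omega(2gu+Ng^2).$$
By approximation, the inequality extends to bounded measurable $g\ge0$ with compact support in $O$. Choose $g=\min(j,u_-/N)$ on compact sets exhausting $O$, and zero elsewhere. Then $-2gu-Ng^2\ge gu_-$, and monotone convergence as $j\to\infty$ proves (L).

*Property (U).* Let $\psi,g\in C_c^\infty(O)$ be non-negative, and put $y_k=\psi-Ng+gD_k$. At the nodes, $y_k=\psi\ge0$. With $b=x_0\cdots x_d$, define
$$p_k=b\,\Pi_{k-d-1}(y_k/b)\in P_k.$$
Applying Lemma 5.2(a) to the finitely many terms of $y_k/b$ gives $\varepsilon_k:=\|p_k-y_k\|_\infty\to0$. Thus $u_n=p_k+\varepsilon_k$ belongs to $C_n$. By (14),
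$$u_n\rightharpoonup\psi-Ng,\qquad\|u_n\|^2\to\|\psi-Ng\|^2+\int_\Omega Ng^2.$$
If $R(u)<\infty$, then $u_-=0$ almost everywhere on $\{N=0\}$. So we can choose $\psi$ and $g$ such that $\psi$ and $Ng$ approximate $u_+$ and $u_-$ in $L^2(\Omega)$. Since $N$ is integer-valued, $\int_\Omega Ng^2$ then approximates $\int_\Omega u_-^2/N$. This proves (U). ∎

The polynomials constructed for (U) are constant on $\partial\Omega$, and the constant $\varepsilon_k$ may be increased to a common null sequence for finitely many cells. Theorem 5.1 therefore holds cell by cell on any fixed conforming simplicial mesh, for continuous as well as discontinuous elements.

The penalty is explicit. For $d=1$,
$$N(x)=2\Big\lfloor\frac1{2\pi\sqrt{x(1-x)}}\Big\rfloor\quad\text{almost everywhere}.$$
In general, $q_m\ge4\pi^2\sigma(1-\sigma)$ for $m\ne0$, where $\sigma$ is the sum of those $x_i$ for which $m_i$ is maximal. It follows that $\min_{m\ne0}q_m=4\pi^2x_*(1-x_*)$ with $x_*=\min_ix_i$. Hence the constraint is enforced in the limit exactly where all barycentric coordinates are at least $\frac12(1-\sqrt{1-\pi^{-2}})\approx0.026$. Elsewhere it is only penalized.

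We have not determined the counterpart of (3) for arbitrary nodes with non-negative weights in dimension $d\ge2$.
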